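\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\oW}{\overline{\mathbf{W}}}
\newcommand{\oH}{\overline{\mathbf{H}}}
\newcommand{\oZ}{\overline{\mathbf{Z}}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{T-\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Analysis of the Multiplicative Update Algorithm for Regularized Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative update (MU) algorithm is a standard method for nonnegative matrix factorization (NMF). A theorem of Zhao and Tan states that, for regularized NMF with an $h$-divergence, alternating minimization of first-order surrogate functions converges to the set of stationary points. We prove this theorem by taking a single limit in two inequalities. We also show that its continuity hypothesis can fail for the explicit multiplicative rules where a factor has a zero entry, and we treat these rules directly. An exact formula for the decrease of the objective, combined with Kurdyka's gradient inequality, shows that the whole sequence of iterates converges for every separable $h$-divergence. The limit is stationary unless the divergence has slope $+\infty$ there.
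\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a data matrix $\bV\in\bbR_+^{F\times N}$ by a product $\bW\bH$ with $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$. The factors are usually fitted by minimizing a divergence $D(\bV\Vert\bW\bH)$ plus regularizers. The multiplicative update (MU) algorithm~\cite{LS,YO} does so by minimizing upper bounds on the objective, in $\bW$ and in $\bH$ by turns. The objective values therefore never increase, but this alone does not tell us where the iterates go. Zhao and Tan~\cite[Theorem~1]{ZT} addressed this question for a large class of divergences at once. Their theorem is the subject of this paper.

\subsection{Related Works}
The proof in~\cite{ZT} adapts the analysis of block majorization-minimization by Razaviyayn, Hong and Luo~\cite[Theorem~2(b)]{RHL}, which is the simplest earlier proof that we know. It is reused in~\cite{MGF}. Both proofs need surrogates that are continuous on the closed feasible set. Other analyses of the MU algorithm avoid the difficulty at zero entries by changing the update~\cite{Lin} or by imposing a positive lower bound on the entries~\cite{TKST,HS,Lep}.

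Our treatment of the unmodified updates draws on several known ideas. Yang and Oja~\cite{YO} derived such updates by bounding each term with Jensen's inequality or a tangent, and then merging the exponents. Telescoping a gradient inequality to obtain convergence goes back to {\L}ojasiewicz; see~\cite{AMA} for descent algorithms. Square-root coordinates relate multiplicative updates to gradient descent~\cite{AW}. A sign argument shows that a convergent multiplicative iteration has a stationary limit; see, e.g., Chi and Kolda~\cite{CK}. The closest work is that of Salek and Hayashi~\cite[Theorem~2.4]{SH}, who combine the last three ideas for a single-block iteration with bounded gradients in wiretap optimization. In our setting there are two blocks, and the gradient can be unbounded on a sublevel set.

\subsection{Motivations and Main Contributions}
Our first contribution is a one-paragraph proof of the theorem of Zhao and Tan, with no added hypothesis and no auxiliary lemma (Theorem~\ref{thm:main}). It condenses the argument of~\cite{RHL}, and Remark~\ref{rmk:compare} lists the steps that it removes.

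The theorem is meant to apply to the explicit rules of~\cite[Proposition~2]{ZT}. However, even for the squared-Frobenius loss, these rules need not come from any surrogate that meets its hypotheses (Remark~\ref{rmk:gap}). Our second contribution is therefore a direct proof for the explicit rules (Theorem~\ref{thm:mu}), which also gives convergence to a single point. The new ingredient is Proposition~\ref{prop:descent}: the quantities discarded in the usual proof of monotonicity control both the step and the gradient. No Lipschitz or Hessian estimate is needed. This second proof relies on Kurdyka's inequality~\cite{Kur}, a general result on definable functions. The proofs of the two theorems are independent.

\subsection{Notations}
Inequalities between matrices are entrywise. We write $\bZ=(\bW,\bH)$ and $\hv_{ij}=(\bW\bH)_{ij}$. The letter $x$ stands for any one entry of $\bW$ or $\bH$, and $\partial_x$ for the partial derivative in that entry, one-sided at $x=0$. The letter $C$ denotes positive constants that do not depend on the iteration index $t$. Lemmas~\ref{lem:h} and~\ref{lem:K} are in Appendix~\ref{app:tech}.

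\section{Problem Formulation}
\subsection{Definition of $h$-Divergences}
For $s>0$, let $h(s,a)\defeq(s^a-1)/a$ if $a\ne0$, and $h(s,0)\defeq\log s$. Values at $s=0$ are understood as limits.

\begin{definition}[$h$-divergences~\cite{YO,ZT}]
An \emph{$h$-divergence} is a nonnegative function of the form
\[
D(\bV\Vert\widehat{\bV})=c+\sum_{p=1}^P\mu_p\,h\Big(\sum_{i,j}\nu_{pij}h(\hv_{ij},\zeta_p),\,\xi_p\Big),
\]
whose real parameters do not depend on $\widehat{\bV}$ and whose exponents $\zeta_p$ are distinct. It is \emph{separable} if $\mu_p=\xi_p=1$ for all $p$.
\end{definition}

Up to a constant, a separable $h$-divergence equals $\sum_{i,j}d_{ij}(\hv_{ij})$, where $d_{ij}(s)\defeq\sum_p\nu_{pij}h(s,\zeta_p)$. Each $d_{ij}$ is bounded below because $D\ge0$. The limits $d_{ij}(0)$ and $d'_{ij}(0)$ exist but may be infinite. Entrywise weights can be absorbed into the $\nu_{pij}$.

\subsection{Optimization Problem}
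Fix any $\bV\in\bbR_+^{F\times N}$, $K\ge1$, $\lambda_1,\widetilde\lambda_1>0$ and $\lambda_2,\widetilde\lambda_2\ge0$. With $\Vert\cdot\Vert_{1,1}$ the sum of the absolute values of the entries, the problem is
\begin{equation}\label{eq:opt}
\min_{\bW,\bH\ge0}\Big[\ell(\bW,\bH)\defeq D(\bV\Vert\bW\bH)+\lambda_1\Vert\bW\Vert_{1,1}+\lambda_2\Vert\bW\Vert_{\rm F}^2+\widetilde\lambda_1\Vert\bH\Vert_{1,1}+\widetilde\lambda_2\Vert\bH\Vert_{\rm F}^2\Big].
\end{equation}

\section{Algorithms}
We first recall the general framework of~\cite{ZT}, which is all that Theorem~\ref{thm:main} needs. We then describe the explicit rules.

\subsection{First-Order Surrogate Functions and the General Framework}
\begin{definition}[{\cite[Definition~2]{ZT}}]\label{def:surr}
Let $\ell$ be differentiable. A function $G_1$ is a \emph{first-order surrogate function} of $\ell$ for $\bW$ if, for all $\bZ=(\bW,\bH)\ge0$ and $\bW'\ge0$,
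\begin{enumerate}[label={\bf (P\arabic*)},leftmargin=1.3cm]
\item $G_1(\bW|\bZ)=\ell(\bZ)$;
\item $G_1(\bW'|\bZ)\ge\ell(\bW',\bH)$;
\item $G_1$ is jointly continuous;
\item $G_1(\cdot|\bZ)$ and $\ell(\cdot,\bH)$ have the same gradient at $\bW$;
\item $G_1(\cdot|\bZ)$ is strictly convex.
\end{enumerate}
A first-order surrogate function $G_2$ for $\bH$ is defined symmetrically.
\end{definition}

Property (P3) in~\cite{ZT} is stronger than ours, so every surrogate allowed there is allowed here. Starting from $\bZ^0>0$, the general algorithm~\cite[Algorithm~1]{ZT} computes
\begin{equation}\label{eq:alg}
\bW^{t+1}:=\operatorname*{arg\,min}_{\bW\ge0}G_1(\bW|\bZ^t),\qquad
\bH^{t+1}:=\operatorname*{arg\,min}_{\bH\ge0}G_2(\bH|\bW^{t+1},\bH^t).
\end{equation}

\subsection{Explicit Multiplicative Updates}\label{sec:mu}
Let $D$ be separable. Up to a constant, $\ell$ is then a finite sum of \emph{terms}
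\[
\nu\,h(\sigma,\zeta),\qquad \nu\neq0,\qquad \sigma=\textstyle\sum_k y_k .
\]
In a term of $d_{ij}$ we have $y_k=w_{ik}h_{kj}$. In a term of a regularizer, $\sigma$ has a single summand, which is an entry of $\bW$ or $\bH$, and $(\nu,\zeta)$ is $(\lambda_1,1)$, $(2\lambda_2,2)$, $(\widetilde\lambda_1,1)$ or $(2\widetilde\lambda_2,2)$. To each summand of each term we attach the \emph{mass}
\[
m_k\defeq|\nu|\,y_k\,\sigma^{\zeta-1}.
\]
Among the summands that have the entry $x$ as a factor, let $A_x$ be the total mass of those with $\nu>0$, and $B_x$ the total mass of those with $\nu<0$. At positive points,
\begin{equation}\label{eq:grad}
x\,\partial_x\ell=A_x-B_x .
\end{equation}
The MU algorithm updates all the entries of $\bW$, and then all the entries of $\bH$, by
\begin{equation}\label{eq:mu}
x:=x\,(B_x/A_x)^{1/(\vartheta_2-\vartheta_1)}.
\end{equation}
This is the rule of~\cite[Proposition~2]{ZT}: in the notation used there, $A_x=x(s^+_{ik}+\lambda_1+2\lambda_2x)$ and $B_x=xs^-_{ik}$ for $x=w_{ik}$. The numbers $\vartheta_1<\vartheta_2$ are fixed for each block so that every term involving that block satisfies\footnote{A term with $\nu<0$ and $0<\zeta<1$ thus requires $\vartheta_1\le\zeta$, as in \cite[Appendix~B]{ZT}. The recipe in \cite[Appendix~A]{ZT} rounds such an exponent up to $1$, which need not give an upper bound on $\ell$.}
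\begin{equation}\label{eq:theta}
\vartheta_1\le\zeta'\le\vartheta_2,\qquad\text{where}\quad
\zeta'\defeq\begin{cases}\max\{\zeta,1\},&\nu>0,\\ \min\{\zeta,1\},&\nu<0.\end{cases}
\end{equation}

\begin{remark}[Positivity of the iterates]\label{rmk:pos}
Suppose that no coefficient $\nu_{pij}$ in row $i$ is negative. Then~\eqref{eq:mu} sets row $i$ of $\bW$ to zero in the first iteration. As usual, these entries stay zero and drop out of all later sums. Every $d_{ij}$ in this row is nondecreasing, so $\partial_x\ell>0$ at these entries and they do not obstruct stationarity. The same holds for columns of $\bH$. We delete all such rows and columns and restart the count at $t=1$. Then every $A_x$ and $B_x$ is positive, so we may assume that all iterates are positive.
\end{remark}

\begin{remark}[Why the explicit rules need their own proof]\label{rmk:gap}
Take $F=N=K=1$, $D=\frac12(2-\hv)^2$, $\lambda_1=1$, $\lambda_2=0$ and $(\vartheta_1,\vartheta_2)=(1,2)$. At the point $(w,1)$, rule~\eqref{eq:mu} replaces $w>0$ by $2w/(w+1)$. If this step minimized a function $G_1$ satisfying (P1)--(P4), then
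\[
\ell\big(2w/(w+1),1\big)\le G_1(w'|w,1)\qquad\text{for all }w'\ge0 .
\]
Letting $w\to0$ would show that $0$ minimizes $G_1(\cdot|0,1)$, whence $\partial_w\ell(0,1)\ge0$. But $\partial_w\ell(0,1)=-1$. (The surrogate constructed in~\cite{ZT} contains a multiple of $(w')^2/w$ in this example, and so violates (P3).)
\end{remark}

\subsection{Decrease of the Objective}
Let $\Delta_t\defeq\ell(\bZ^t)-\ell(\bZ^{t+1})$. For nonnegative quantities that depend on $t$, write
\[
a\simeq b\qquad\text{if}\qquad|\sqrt a-\sqrt b|\le C\sqrt{\Delta_t}\quad\text{for all }t.
\]
This relation is transitive and is preserved under finite sums.

\begin{prop}\label{prop:descent}
Neither half-step of~\eqref{eq:mu} increases $\ell$. Moreover, for every entry $x$,
\[
x^{t+1}\simeq x^t\qquad\text{and}\qquad A_x(\bZ^t)\simeq B_x(\bZ^t).
\]
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:descent}.
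\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{definition}[Stationary points]
A point $\oZ\ge0$ is a \emph{stationary point} of~\eqref{eq:opt} if $\ell(\oZ)$ and the array $\nabla\ell(\oZ)$ of partial derivatives are finite, and $\langle\nabla\ell(\oZ),\bZ-\oZ\rangle\ge0$ for all $\bZ\ge0$. The inequality says that $\partial_x\ell(\oZ)\ge0$ for every entry, with equality at the positive entries.
\end{definition}

A sequence \emph{converges to a set} if its distance from the set tends to zero. A bounded sequence does so if all its limit points belong to the set.

\subsection{Main Result}
\begin{theorem}[{\cite[Theorem~1]{ZT}}]\label{thm:main}
For any first-order surrogate functions $G_1$ and $G_2$ of $\ell$, the iterates of~\eqref{eq:alg} converge to the set of stationary points of~\eqref{eq:opt}.
\end{theorem}
\begin{proof}
By (P2) and~\eqref{eq:alg}, for all $t$ and all $\bW,\bH\ge0$,
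\begin{equation}\label{eq:two}
\ell(\bW^{t+1},\bH^t)\le G_1(\bW^{t+1}|\bZ^t)\le G_1(\bW|\bZ^t),\qquad
\ell(\bZ^{t+1})\le G_2(\bH|\bW^{t+1},\bH^t).
\end{equation}
Taking $(\bW,\bH)=\bZ^t$ and using (P1), we see that no half-step increases $\ell$. Hence the two left-hand sides have a common limit, and the $\ell_{1,1}$ regularizers keep the iterates bounded. Given a limit point $\oZ=(\oW,\oH)$, choose a subsequence on which $(\bZ^t,\bW^{t+1})$ tends to $(\oZ,\bW')$ for some $\bW'$. By continuity, \eqref{eq:two} becomes
\[
\ell(\oZ)\le G_1(\bW'|\oZ)\le G_1(\bW|\oZ),\qquad \ell(\oZ)\le G_2(\bH|\bW',\oH).
\]
Since $\ell(\oZ)=G_1(\oW|\oZ)$, the first chain says that $\oW$ and $\bW'$ both minimize $G_1(\cdot|\oZ)$, so $\bW'=\oW$ by (P5). Since $\ell(\oZ)=G_2(\oH|\oZ)$, the second inequality now says that $\oH$ minimizes $G_2(\cdot|\oZ)$. By (P4), the first-order conditions for these two minima state that $\oZ$ is stationary.
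\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rmk:compare}
Passing to the limit in the minimizing property, and then using uniqueness of the minimizer, are ideas from~\cite{RHL}. The proof there takes a limit point at every stage of a sweep and equates the objective values at these points. The proof in~\cite{ZT} interlaces the iterates, extracts nested subsequences, identifies two limit points through their objective values, and appeals to symmetry for the other block. In~\eqref{eq:two}, both left-hand sides already tend to $\ell(\oZ)$. We therefore never evaluate $\ell$ at a second limit point or follow $\bH^{t+1}$, and one limit settles both blocks. The particular form of $D$ plays no role.
\end{remark}

\subsection{Convergence of the Explicit Updates}
\begin{theorem}\label{thm:mu}
For every separable $h$-divergence and every $\bZ^0>0$, the iterates of~\eqref{eq:mu} converge to a point $\oZ=(\oW,\oH)$. This point is stationary for~\eqref{eq:opt} provided that
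\begin{equation}\label{eq:slope}
d'_{ij}(0)<+\infty\quad\text{whenever}\quad(\oW\,\oH)_{ij}=0 .
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:descent}, $\ell(\bZ^t)$ decreases to a limit $\ell^*$. Hence the iterates and the values $d_{ij}(\hv^t_{ij})$ are bounded.

We first bound the gradient. Let $2\epsilon\le1$ be the least positive exponent $\zeta$ among the terms. For every term, $\sigma^{\zeta-2\epsilon}$ is bounded along the iterates. This is clear if $\zeta>0$. If $\zeta\le0$, the function $d_{ij}$ that contains the term is infinite at $0$, so $\sigma=\hv_{ij}^t$ stays away from $0$. Since $y_k\le\sigma$, the masses at $\bZ^t$ satisfy
\begin{equation}\label{eq:mass}
m_k\le Cy_k\sigma^{2\epsilon-1}\le Cy_k^{2\epsilon}.
\end{equation}
Thus $A_x,B_x\le Cx^{2\epsilon}$. By~\eqref{eq:grad} and Proposition~\ref{prop:descent}, at $\bZ^t$ we have
\begin{equation}\label{eq:gradbound}
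x^{1-\epsilon}|\partial_x\ell|=x^{-\epsilon}\big(\sqrt{A_x}+\sqrt{B_x}\big)\big|\sqrt{A_x}-\sqrt{B_x}\big|\le C\sqrt{\Delta_t}.
\end{equation}

Next we show that $\sum_t\sqrt{\Delta_t}<\infty$. We may assume that $e_t\defeq\ell(\bZ^t)-\ell^*>0$ for all $t$, since otherwise $\Delta_t$ is eventually zero. With entrywise powers, put $\mathbf u^t\defeq(\bZ^t)^\epsilon$ and $f(\mathbf u)\defeq\ell(\mathbf u^{1/\epsilon})-\ell^*$. Then~\eqref{eq:gradbound} gives $\Vert\nabla f(\mathbf u^t)\Vert\le C\sqrt{\Delta_t}$. Apply Lemma~\ref{lem:K} on $\{\mathbf u:0<\mathbf u<R,\ f(\mathbf u)>0\}$, with $R$ so large that this set contains every $\mathbf u^t$. For large $t$ we get $1\le C\varphi'(e_t)\sqrt{\Delta_t}$, and so, by the concavity of $\varphi$,
\[
\sqrt{\Delta_t}\le C\varphi'(e_t)(e_t-e_{t+1})\le C\big(\varphi(e_t)-\varphi(e_{t+1})\big).
\]
The right-hand side telescopes and $\varphi>0$, which proves the claim. Since $x^{t+1}\simeq x^t$, each sequence $\sqrt{x^t}$ is Cauchy. Hence $\bZ^t$ converges to some $\oZ$, and $\ell(\oZ)=\ell^*$.

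Finally, assume~\eqref{eq:slope} and fix $x=w_{ik}$. Then
\[
g_t\defeq\partial_x\ell(\bZ^t)=\lambda_1+2\lambda_2x^t+\sum_jd'_{ij}(\hv^t_{ij})\,h^t_{kj}.
\]
The derivative $\bar g\defeq\partial_x\ell(\oZ)\in[-\infty,\infty)$ is given by the same formula at $\oZ$, omitting the indices $j$ with $\bar h_{kj}=0$. The retained summands of $g_t$ converge to those of $\bar g$. There are two cases.
\begin{itemize}
\item If $\bar x>0$, then by~\eqref{eq:mass} each omitted summand has absolute value at most $C(x^th_{kj}^t)^{2\epsilon}/x^t$, which tends to $0$. So $\bar g=\lim_t g_t$, and this limit is $0$ by~\eqref{eq:gradbound}.
\item If $\bar x=0$, then $x^{t+1}<x^t$ infinitely often, and $g_t>0$ at these times by~\eqref{eq:grad} and~\eqref{eq:mu}. By~\eqref{eq:slope}, $d'_{ij}(\hv_{ij}^t)$ is bounded above, so each omitted summand has upper limit at most $0$. Hence $\bar g\ge\limsup_tg_t\ge0$.
\end{itemize}
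The argument for an entry of $\bH$ is the same, except that in the second case we differentiate at $(\bW^{t+1},\bH^t)$, which also tends to $\oZ$.
\end{proof}

\begin{remark}[Role of Kurdyka's inequality]
The elementary bound~\eqref{eq:gradbound} already shows that every positive limit point is stationary. Lemma~\ref{lem:K} serves to obtain a single limit, which is what lets us handle zero entries.
\end{remark}

\begin{remark}[Scope of condition~\eqref{eq:slope}]
The condition holds whenever $D(\bV\Vert\cdot)$ is differentiable at $\oW\,\oH$, and it also allows the slope $-\infty$. For the $\alpha$-divergences ($\alpha\ne0$) and the $\beta$-divergences, $d'_{ij}(s)$ equals $(1-(v_{ij}/s)^\alpha)/\alpha$ and $s^{\beta-2}(s-v_{ij})$ respectively. So~\eqref{eq:slope} is automatic whenever these divergences are defined, unless $0<\beta<1$ and $\bV$ has a zero entry. This covers the squared-Frobenius, Kullback--Leibler, Itakura--Saito and Hellinger cases.

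In the excluded case there may be no stationary point. For $\beta=1/2$, $K=1$ and $\bV=(1\;\,0)$, we have $\partial_{h_{12}}\ell>0$ wherever $\ell$ is finite, and this derivative is $+\infty$ at $h_{12}=0$. Nor can stationarity be guaranteed for all nonseparable $h$-divergences. If $D$ is invariant under scaling of $\widehat\bV$ and undefined at $\widehat\bV=0$, as the $\gamma$-divergences are, then $\langle\nabla_{\bW}\ell,\bW\rangle\ge\lambda_1\Vert\bW\Vert_{1,1}>0$ wherever $\ell$ is differentiable. In both examples $\ell$ violates the differentiability hypothesis of Definition~\ref{def:surr}.
\end{remark}

\section{Conclusion and Future Work}
The convergence theorem of Zhao and Tan follows from one limit in~\eqref{eq:two}. For the explicit multiplicative rules, which need not meet its hypotheses, an exact formula for the decrease of the objective leads to convergence of the whole sequence. The $\ell_{1,1}$ regularizers bound the iterates and make each entry proportional to a mass. It would be interesting to know whether the method can do without them.

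\appendices
\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}
Call $E(m,s;a,b)\defeq m\,|h(s,a)-h(s,b)|$ a \emph{slack}. We follow the derivation of the updates in~\cite{YO}, but with equalities, and so write $\Delta_t$ as a sum of slacks. We use the monotonicity of $h(s,\cdot)$ and the identity
\begin{equation}\label{eq:cocycle}
h(ss',a)-h(s,a)=s^ah(s',a).
\end{equation}

Consider one half-step and one term $\nu h(\sigma,\zeta)$ involving the updated block, and let $\pm$ be the sign of $\nu$. Each summand $y_k$ has exactly one factor in that block, and this factor is multiplied by some $r_k>0$. Then $\sigma$ is multiplied by $\rho\defeq\sum_km_kr_k/\sum_km_k$, and the new masses are $m_k^+=m_kr_k\rho^{\zeta-1}$. By~\eqref{eq:cocycle}, the term changes by $\pm\sum_km_kh(\rho,\zeta)$.

First, we separate the variables:
\begin{equation}\label{eq:s1}
\pm\sum_km_kh(\rho,\zeta)=\pm\sum_km_kh(r_k,\zeta')-
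\begin{cases}
\sum_kE(m_k\rho^\zeta,\,r_k/\rho;\,\zeta,1),&\zeta'=\zeta,\\[2pt]
\sum_kE(m_kr_k/\rho,\,\rho;\,1,\zeta),&\zeta'=1\ne\zeta.
\end{cases}
\end{equation}
The first case follows from $h(r_k,\zeta)-h(\rho,\zeta)=\rho^\zeta h(r_k/\rho,\zeta)$ and $\sum_km_kh(r_k/\rho,1)=0$. The second follows from $\sum_km_kh(r_k,1)=\sum_km_kh(\rho,1)$ and $\sum_km_k=\sum_km_kr_k/\rho$. The slacks carry the stated sign because $\pm(\zeta-1)\ge0$ in the first case and $\pm(\zeta-1)<0$ in the second.

Second, we merge the exponents. Put $\vartheta=\vartheta_2$ if $\nu>0$ and $\vartheta=\vartheta_1$ if $\nu<0$. By~\eqref{eq:theta},
\begin{equation}\label{eq:s2}
\pm m_kh(r_k,\zeta')=\pm m_kh(r_k,\vartheta)-E(m_k,r_k;\zeta',\vartheta).
\end{equation}

Third, we sum over all terms and collect the expressions $\pm m_kh(r_k,\vartheta)$ that belong to one updated entry $x$, with multiplier $r$. By~\eqref{eq:mu}, $M_x\defeq A_xr^{\vartheta_2}=B_xr^{\vartheta_1}$. Since $h(r,a)=-r^ah(1/r,a)$, the collected sum is
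\begin{equation}\label{eq:s3}
A_xh(r,\vartheta_2)-B_xh(r,\vartheta_1)=-E(M_x,1/r;\vartheta_2,\vartheta_1).
\end{equation}
Thus each half-step decreases $\ell$ by exactly the sum of the slacks in \eqref{eq:s1}--\eqref{eq:s3}. In particular, $\ell$ does not increase, and every slack is at most $\Delta_t$.

By Lemma~\ref{lem:h}, $E(m,s;a,b)\le\Delta_t$ implies $ms^a\simeq m\simeq ms^b$ if $a\ne b$. If $a=b$, then $ms^a\simeq ms^b$ holds trivially. So \eqref{eq:s1}, \eqref{eq:s2} and~\eqref{eq:s3} give, in turn,
\[
m_k^+\simeq m_kr_k^{\zeta'},\qquad m_kr_k^{\zeta'}\simeq m_kr_k^{\vartheta},\qquad A_x\simeq M_x\simeq B_x .
\]
Let $x$ be the updated factor of $y_k$. Multiplying the last relation by $m_k/A_x\le1$ if $\nu>0$, or by $m_k/B_x\le1$ if $\nu<0$, gives $m_kr_k^\vartheta\simeq m_k$. Terms that do not involve the updated block are unchanged. Hence $m_k^+\simeq m_k$ for every mass, in each half-step.

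For the masses $\lambda_1x$ and $\widetilde\lambda_1x$, this says that $x^{t+1}\simeq x^t$. We have also shown that $A_x\simeq B_x$ at the point from which $x$ is updated. For an entry of $\bW$, that point is $\bZ^t$. For an entry of $\bH$, summing the relations $m_k^+\simeq m_k$ of the first half-step gives
\[
A_x(\bZ^t)\simeq A_x(\bW^{t+1},\bH^t)\simeq B_x(\bW^{t+1},\bH^t)\simeq B_x(\bZ^t),
\]
which completes the proof.\qed

\section{Technical Lemmas}\label{app:tech}
\begin{lemma}[Comparison of exponents]\label{lem:h}
For $s>0$, the function $h(s,\cdot)$ is nondecreasing. For $a\ne b$, there is a constant $C_{a,b}$ such that
\[
(s^{a/2}-1)^2\le C_{a,b}\,|h(s,a)-h(s,b)|\qquad\text{for all }s>0.
\]
\end{lemma}
\begin{proof}
For $s\neq1$, the difference $h(s,a)-h(s,b)=\int_1^s(\tau^{a-1}-\tau^{b-1})\,d\tau$ has the sign of $a-b$. Its absolute value grows as $s$ moves away from $1$, and is asymptotic to $|a-b|(s-1)^2/2$ as $s\to1$. So the quotient $(s^{a/2}-1)^2/|h(s,a)-h(s,b)|$ is bounded on every set on which $s^a$ is bounded. As $s^a\to\infty$, we have $h(s,a)/s^a\to1/a$, while $|h(s,b)|/s^a$ tends to $0$ or $\infty$. The quotient then tends to $|a|$ or $0$.
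\end{proof}

In the next lemma, \emph{definable} means definable with real parameters in the ordered real field with exponentiation. This structure is o-minimal by Wilkie's theorem~\cite{Wil}. Functions built from arithmetic operations, logarithms and real powers of positive quantities are definable, and so are sets given by finitely many inequalities between them. This includes the function $f$ and its domain in the proof of Theorem~\ref{thm:mu}.

\begin{lemma}[Kurdyka~{\cite[Theorem~1]{Kur}}]\label{lem:K}
Let $U\subseteq\bbR^n$ be open and bounded, and let $f:U\to(0,\infty)$ be differentiable and definable. Then there are $\delta>0$ and an increasing, concave, continuously differentiable function $\varphi:(0,\delta)\to(0,\infty)$ such that
\[
\varphi'(f(\mathbf u))\,\Vert\nabla f(\mathbf u)\Vert\ge1\qquad\text{whenever }\mathbf u\in U\text{ and }f(\mathbf u)<\delta .
\]
\end{lemma}

Kurdyka's statement provides a definable $\varphi$ and does not mention concavity. By the monotonicity theorem for definable functions~\cite[Chapter~3]{vdD}, $\varphi'$ is monotone near $0$. If it is nonincreasing, then $\varphi$ is concave there. Otherwise $\varphi'$ is bounded near $0$, and a linear function can replace $\varphi$.

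\end{document}
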